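# The Exact Price of Learning When to Stop in Pandora's Box

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive Best-of-$N$ sampling is a Pandora's Box problem in which the reward distribution is unknown and each sample costs $c$. Kalayci, Raman and Dughmi bounded the gap between an upper confidence bound (UCB) rule and Weitzman's optimal rule, on the event that the confidence bounds hold. We determine the minimax gap as $c\to0$, including its constant, for regular parametric families. It is $\kappa f(\tau)V$, where $f(\tau)$ is the reward density at Weitzman's threshold, $V$ is the Cramér–Rao variance for that threshold, and $\kappa\in(1/2,2)$ is universal. The optimal policy adds to the estimated threshold a bonus given by the Gittins index of a Brownian motion with unknown drift. For exponential rewards with mean $\mu$, the optimal gap is $(\kappa+o(1))\,c\log^2(\mu/c)$. We prove that the earlier UCB and plug-in rules both lose $\Omega(c\log^3(\mu/c))$.

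## 1 Introduction

A language model gives better answers if we sample several responses and keep the one that a reward model scores highest. Samples are costly, and the number worth drawing depends on the prompt. If the prompt's reward distribution were known, it would be optimal to stop at the first reward above a fixed threshold (Weitzman, 1979). In practice that threshold must be learned during the search itself.

Kalayci, Raman and Dughmi (2025), henceforth KRD, propose stopping when the best reward exceeds an upper confidence bound on the threshold. Their main theorem bounds the resulting loss by a series in the confidence widths. For exponential rewards with mean $\mu\ge ec$ they state the bound $\tilde O_\delta(\mu)$, and their proof reaches the sharper order $c\log^3(\mu/c)$ on the way. These bounds omit the loss incurred when the confidence bounds fail, and they come with no lower bound.

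In this paper we find how much must be lost, and how optimistic a policy should be in order to lose no more.

**Our Contributions.**

1. **An exact formula for the gap.** Theorem 4 replaces the KRD inequality by an identity. It holds for every atomless distribution with a finite mean and every policy with finite expected cost.
2. **The optimal gap and a policy attaining it.** Theorem 6, our main result, gives upper and lower bounds with the same constant for regular parametric families. The upper bound excludes no failure event, and the lower bound covers all randomized policies.
3. **A separation from earlier rules.** For exponential rewards, our policy has gap $O(c\log^2(\mu/c))$ for all $\mu\ge ec$ (Corollary 7). The KRD rule and the plug-in rules are worse by a factor of order at least $\log(\mu/c)$ (Proposition 8).

### 1.1 Related Works

**Search with an Unknown Distribution.** Besides KRD, the closest work is Martinsek (1984). For exponential rewards with unknown mean, he gave rules based on an estimated threshold whose gap tends to zero with $c$. Bayesian versions were studied by DeGroot (1968) and Rosenfield and Shapiro (1981). Baucells and Zorc (2025) solve the Gaussian case with recall and a conjugate prior. Schlag and Zapechelnyuk (2021) give prior-free ratio guarantees, and Russo, Zeevi and Zhang (2021) analyze explore-then-exploit rules for a discounted stopping problem. We know of no earlier determination of the minimax gap for parametric search with recall.

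**Inference-Time Optimization.** Wan et al. (2025) apply Bayesian search to language model sampling, and Jacobson, Xie and Frazier (2026) account for latency. Belloni, Chen and Wei (2026) learn Weitzman indices across many queries. Our learner has only one search.

**Gittins Indices and Local Asymptotics.** The Brownian stopping problem we use is due to Bather (1983); see also Chang and Lai (1987) and Yao (2006). Taking confidence widths from Brownian stopping boundaries is an idea from the bandit literature (Lai, 1987; Chang and Lai, 1987). Our lower bound uses Le Cam's method, and our formula for $\kappa$ uses the early exercise representation of American options (Kim, 1990; Jacka, 1991). What we add is the reduction of the Pandora's Box gap to this Brownian problem.

## 2 Preliminaries

### 2.1 Notation

Rewards $v_1,v_2,\dots$ are i.i.d. from an atomless distribution $D$ with CDF $F$ and finite mean. We write $M_n=\max_{i\le n}v_i$, $[z]_+=\max(z,0)$ and $g(x)=\mathbb E[v-x]_+$. Each sample costs $c>0$, and $L=\log(1/c)$. Limits are taken as $c\to0$ unless stated otherwise. The constant $C$ may change from line to line.

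### 2.2 Pandora's Box and Weitzman's Algorithm

**Definition 1 (Fair-cap value).** The fair-cap value $\tau$ solves $g(\tau)=c$. We put $p=1-F(\tau)$.

A *policy* is a stopping time $T\ge1$, which may use an independent random seed. Its payoff is $M_T-cT$. Weitzman's policy stops at the first reward of at least $\tau$. It draws $1/p$ samples on average, and its expected payoff is $\tau$.

**Definition 2 (Additive sub-optimality gap).** If $\mathbb ET<\infty$, then $\operatorname{Gap}(T)=\tau-\mathbb E[M_T-cT]$. A policy with infinite expected cost is assigned infinite gap.

### 2.3 The Gittins Index of Brownian Motion

Let $B$ be a standard Brownian motion. For $t>0$ and $y\in\mathbb R$, set $Y_u=y+B_{1/t-1/u}$ for $u\in[t,\infty]$. This process describes the posterior mean of an unknown drift when the posterior precision is $u$. Define
$$w(t,y)=\sup_{\rho}\mathbb E_{t,y}\big[e^{-(\rho-t)}Y_\rho\big],$$
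where $\rho$ ranges over stopping times with values in $[t,\infty]$.

**Fact 3.** The function $w$ is continuous, and $e^{-u}w(u,Y_u)$ is a supermartingale. There is a function $b>0$ such that $w(t,y)=y$ exactly when $y\ge b(t)$, and $\rho^*=\inf\{u\ge t:Y_u\ge b(u)\}$ is optimal. Moreover,
$$\sqrt t\,b(t)\text{ is nonincreasing},\qquad t\,b(t)\le 1/\sqrt2,\qquad t\,b(t)^2\sim2\log(1/t)\ \text{ as }t\to0 .$$

The first two sentences are standard optimal stopping theory (Peskir and Shiryaev, 2006, Chapter I). The first two displayed properties are due to Bather (1983), and the third to Chang and Lai (1987). See equations (6′)–(10) of Yao (2006), whose boundary at $1/t$ is our $b(t)$. Our universal constant is
$$\boxed{\ \kappa=\frac12+\frac12\int_0^\infty t\,e^{-t}\,b(t)^2\,dt.\ }$$
Lemma 10 shows that $1/2<\kappa<2$.

## 3 Pandora's Box with Unknown Parameters

Let $D$ belong to a known family $\{D_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^d$ is open. Write $f_\theta$ for the (jointly measurable) densities, $\dot\ell_\theta$ for the score and $I_\theta$ for the Fisher information. For fixed $c$, regard $\tau$ and $p$ as functions of $\theta$, and define
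$$a=\frac cp,\qquad \gamma=f_\theta(\tau),\qquad V=\nabla\tau^\top I_\theta^{-1}\nabla\tau,\qquad \mathcal R=\gamma V .$$
Here $a$ is the mean excess of a reward above $\tau$, and $V$ is the Cramér–Rao variance for estimating $\tau$.

**Algorithm 1 (Gittins-UCB).** The inputs are estimators $\hat\theta_m$ and a burn-in $m_0$, by default $\lceil e^{\sqrt L}\rceil$. After $m+1$ samples:

1. If $m<m_0$, set $U_m=\infty$ and continue sampling.
2. Otherwise set the largest sample aside, and compute $\hat\theta_m$ from the other $m$ samples in their original order.
3. Let $\hat\tau_m,\hat p_m,\hat V_m$ be the values of $\tau,p,V$ at $\hat\theta_m$, taking $\hat V_m=0$ if $V$ is undefined there.
4. Stop if
$$M_{m+1}\ \ge\ U_m:=\hat\tau_m+\sqrt{\hat p_m\hat V_m}\;b(m\hat p_m).$$

When $mp$ is small, the bonus is about $\sqrt{2\log(1/(mp))}$ standard errors. It shrinks to a constant number of standard errors by the typical stopping time $1/p$.

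### 3.1 Main Theoretical Results

We first express the gap through the policy's response to a single candidate reward. Fix an integer $k\ge0$ and a value $x$ with $q=F(x)\in(0,1)$. Under $Q_x$, let $y_1,y_2,\dots$ be i.i.d. from $D$ conditioned to lie below $x$. Insert $x$ in position $k+1$, and put
$$S=T(y_1,\dots,y_k,x,y_{k+1},\dots)-1 .$$

**Theorem 4 (Exact sub-optimality gap).** Every policy with $\mathbb ET<\infty$ satisfies
$$\operatorname{Gap}(T)=\mathbb E\Big[[\tau-M_T]_++\sum_{n=1}^{T-1}[c-g(M_n)]_+\Big]\tag{1}$$
and
$$\operatorname{Gap}(T)=\sum_{k\ge0}\int \mathbb E_{Q_x}\Big[\mathbf 1_{S\ge k}\Big([\tau-x]_+\,q^S+\frac{[c-g(x)]_+}{1-q}\,(q^k-q^S)\Big)\Big]\,dF(x).\tag{2}$$

Identity (1) is a form of the classical martingale argument for Weitzman's rule (compare Chow and Robbins, 1961). It also explains the KRD series. Suppose a policy's thresholds lie in $[\tau,\tau+\sigma(n)]$ for all $n$. Then the random variable in (1) is at most $\sum_n p\,\sigma(n)\mathbf 1\{\tau<M_n<\tau+\sigma(n)\}$. The expectation of this sum is their series, with exponent $n$ in place of $n-1$.

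Our main theorem needs a smooth family whose tails depend moderately on the parameter.

**Definition 5 (Regular family).** A family with $\Theta$-valued estimators $\hat\theta_m$ is *regular* if, for each compact $K\subset\Theta$, there is a $C$ such that the following hold for all $\theta\in K$.

- **(R1) Smoothness.** The family is differentiable in quadratic mean, $I_\theta$ is continuous and positive definite, and $\mathbb E_\theta|v|+\mathbb E_\theta|\dot\ell_\theta(v)|^3\le C$.
- **(R2) Efficient estimation.** For $n\ge1$ and $0<z\le1/C$,
$$\mathbb P_\theta\Big(\sup_{m\ge n}|\hat\theta_m-\theta|\ge z\Big)\le Ce^{-nz^2/C}.$$
Also, $\sqrt n\sup_{m\ge n}\big|\hat\theta_m-\theta-\frac1m\sum_{i\le m}I_\theta^{-1}\dot\ell_\theta(v_i)\big|\to0$ in probability as $n\to\infty$, uniformly on $K$.
- **(R3) Tails.** For $c\le1/C$, the function $\tau$ is twice continuously differentiable in $\theta$, the functions $p,\gamma$ are continuously differentiable, and $c^C\le p\le c^{1/C}$. Further,
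$$\frac{|\nabla\tau|}{a},\ \frac{a\gamma}{p}\in[L^{-C},L^C],\qquad \frac{\|\nabla^2\tau\|}{a},\ |\nabla\log p|,\ |\nabla\log\gamma|\le L^C,$$
and $|\log(f_\theta(x)/\gamma)|\le L^C|x-\tau|/a$ whenever $|x-\tau|\le aL^{-C}$.

**Theorem 6 (Optimal additive sub-optimality).** Consider a regular family.

**(a)** For every compact $K\subset\Theta$, Algorithm 1 satisfies
$$\operatorname{Gap}_\theta\le(\kappa+o(1))\,\mathcal R(\theta),$$
uniformly over $\theta\in K$ and over burn-ins $e^{\sqrt L}\le m_0\le p(\theta)^{-1/3}$.

**(b)** For every $\theta_0\in\Theta$, every $H_c\to\infty$ and every choice of policies $T_c$,
$$\liminf_{c\to0}\ \sup_{|\theta-\theta_0|\le H_c\sqrt{p(\theta_0)}}\ \frac{\operatorname{Gap}_\theta(T_c)}{\mathcal R(\theta)}\ \ge\ \kappa .$$

In particular, every compact $K\subset\Theta$ with nonempty interior satisfies
$$\lim_{c\to0}\ \inf_T\ \sup_{\theta\in K}\ \frac{\operatorname{Gap}_\theta(T)}{f_\theta(\tau)\,\nabla\tau^\top I_\theta^{-1}\nabla\tau}=\kappa .$$

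The proof is in Appendices A.2–A.4, and the idea is as follows. After about $1/p$ samples, $\tau$ is known to within $s=\sqrt{pV}$. A reward this close to $\tau$ appears with probability of order $\gamma s/p$, and mishandling it costs order $s$. The product is $\mathcal R$. A learner holding such a reward can keep sampling to find out whether it is good enough. A clearly better reward arrives at rate $p$ and makes the question irrelevant, which produces the discounting in Section 2.3.

### 3.2 Example: Exponential Distribution with Unknown Mean

For exponential rewards with mean $\mu>c$,
$$\tau=\mu\log(\mu/c),\qquad p=c/\mu,\qquad \mathcal R=c\,(1+\log(\mu/c))^2 .$$
A small change removes the restriction to compact sets of means. Draw four pilot samples and call their mean $\tilde\mu$. Then run Algorithm 1 on fresh samples, using the sample mean as estimator and $m_0=\lceil(\tilde\mu/c)^{1/4}\rceil$. Call this policy $T^\star$.

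**Corollary 7 (Optimal gap for exponential rewards).** There is an absolute constant $C$ such that $\operatorname{Gap}_\mu(T^\star)\le Cc\log^2(\mu/c)$ for all $c>0$ and $\mu\ge ec$. For each fixed $c$,
$$\min_T\ \limsup_{\mu\to\infty}\frac{\operatorname{Gap}_\mu(T)}{c\log^2(\mu/c)}=\kappa,$$
and $T^\star$ attains the minimum.

No sharper analysis of the earlier rules can give this order. Let $\bar v_n$ be the sample mean and $\Gamma(z)=z\log(z/c)$. The KRD rule stops when $M_n\ge\Gamma(\bar v_n(1+r_n))$, where
$$r_n=\min\Big\{\tfrac12,\sqrt{\tfrac6n\log\tfrac{2n(n+1)}\delta}\Big\}.$$
A *plug-in rule* has a deterministic initial sample size $n_0$. It stops at the first $n\ge n_0$ with $v_n\ge\Gamma(\bar v_n)$ or, in a second version, with $M_n\ge\Gamma(\bar v_n)$.

**Proposition 8 (Earlier rules are suboptimal).** For sufficiently large $\mu/c$, the KRD rule with any fixed $\delta$ has gap at least $c\log^3(\mu/c)/C$. So does every plug-in rule, even if $n_0$ depends on $\mu$ and $c$.

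### 3.3 Further Examples

**Proposition 9.** The following families are regular when equipped with maximum likelihood estimators. An estimate that does not exist in $\Theta$ is replaced by a fixed point of $\Theta$.

| Family | Unknown | Optimal gap, up to a factor $1+o(1)$ |
|---|---|---|
| Exponential | mean | $\kappa\,cL^2$ |
| Gaussian | mean | $2\kappa\,cL$ |
| Gaussian | mean and variance | $2\kappa\,cL^2$ |
| $1-F(x)=x^{-\alpha}$ on $[1,\infty)$ | $\alpha>1$ | $\kappa\big(\frac{\alpha}{\alpha-1}\big)^3cL^2$ |
| $1-F(x)=(1-x)^{\alpha}$ on $[0,1]$ | $\alpha>0$ | $\kappa\big(\frac{\alpha}{\alpha+1}\big)^3cL^2$ |

## 4 Discussion

Three questions remain. **(1) Finite costs.** The constant $\kappa$ is asymptotic, and we prove an explicit rate at all scales only for exponential rewards. We have not tested the policy on language model data. **(2) Misspecification.** Algorithm 1 infers the tail from the whole sample, so it relies on the parametric model being correct. **(3) Several models.** With several types of box, the learner must also decide which one to sample, and Theorem 6 does not cover that decision.

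## A Missing Proofs

### A.1 Proof of Theorem 4

Put $\tilde M_0=\tau$ and $\tilde M_n=\max(M_n,\tau)$. Given the past, the nonnegative increment $\tilde M_{n+1}-\tilde M_n$ has mean $g(\tilde M_n)\le c$. Hence
$$\mathbb E\tilde M_T=\tau+\mathbb E\sum_{n=0}^{T-1}g(\tilde M_n).$$
We have $M_T=\tilde M_T-[\tau-M_T]_+$ and $g(\tilde M_0)=c$. For $n\ge1$, we also have $c-g(\tilde M_n)=[c-g(M_n)]_+$. This gives (1).

At time $m+1$, condition on the position $k+1$ and the value $x$ of the maximum, which is almost surely unique. The other $m$ samples lie below $x$ with probability $q^m$, and they then have law $Q_x$. So (1) equals
$$\sum_{k\ge0}\int\sum_{m\ge k}q^m\Big([\tau-x]_+\,Q_x(S=m)+[c-g(x)]_+\,Q_x(S>m)\Big)\,dF(x).$$
Summing over $m$ gives (2). ∎

### A.2 Helper Lemmas

For $\rho\ge t$, define the nonnegative loss
$$\mathcal L_t(z,\rho)=[-z]_+e^{-\rho}+[z]_+(e^{-t}-e^{-\rho})=e^{-t}[z]_+-ze^{-\rho}.$$
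Put $J(t,y)=\mathbb E_{t,y}[Y_\infty]_+-w(t,y)$ and $J(t)=\int_{\mathbb R}J(t,y)\,dy$. Since $Y$ is a martingale closed by $Y_\infty$,
$$\mathbb E_{t,y}\,\mathcal L_t(Y_\infty,\rho^*)=e^{-t}J(t,y).\tag{3}$$

**Lemma 10.**

(a) If $t\le t'$, then $t/t'\le b(t')/b(t)\le1$. In particular, $b$ is continuous.

(b) $\int_0^\infty e^{-t}J(t)\,dt=\kappa$.

(c) $1/2<\kappa<2$.

*Proof.* (a) Choosing $\rho=\infty$ earns zero, so $Y_\rho$ may be replaced by $[Y_\rho]_+$ in the definition of $w$. Brownian scaling, with the new time $\rho'=t^2(1/t-1/\rho)$, gives
$$t\,w(t,y/t)=\sup_{\rho'}\mathbb E\Big[[y+B_{\rho'}]_+\exp\Big(-\frac{\rho'}{[1-\rho'/t]_+}\Big)\Big].$$
The right side is nondecreasing in $t$ and is at least $y$. It equals $y$ exactly when $y\ge tb(t)$. Thus $tb(t)$ is nondecreasing, while $b$ is nonincreasing by Fact 3.

(b) Let $\Delta_h(u,y)=w(u,y)-e^{-h}\mathbb E_{u,y}w(u+h,Y_{u+h})\ge0$. Comparing $\rho^*$ with $\max(\rho^*,u+h)$ gives
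$$\Delta_h(u,y)\le \mathbb E_{u,y}\big[(e^{-(\rho^*-u)}-e^{-h})Y_\infty;\ \rho^*<u+h\big]\le h\,\mathbb E_{u,y}\big[|Y_\infty|;\ \rho^*<u+h\big].\tag{4}$$
If $y<b(u)$, then $\rho^*>u$ almost surely, so $\Delta_h/h\to0$ as $h\downarrow0$. If $y>b(u)$, then
$$\Delta_h=(1-e^{-h})y-e^{-h}\,\mathbb E_{u,y}[w(u+h,Y_{u+h})-Y_{u+h}].$$
The variable in brackets has bounded second moment. It vanishes unless $Y_{u+h}<b(u)$, an event of probability $o(h^2)$. Hence $\Delta_h/h\to y$ in this case.

By the Markov property and telescoping,
$$\int_t^\infty e^{-(u-t)}\,\mathbb E_{t,y}\frac{\Delta_h(u,Y_u)}h\,du=\frac1h\int_t^{t+h}e^{-(u-t)}\,\mathbb E_{t,y}w(u,Y_u)\,du .$$
Let $h\downarrow0$, using (4) for domination. Since $Y$ is a martingale, we obtain
$$w(t,y)=\int_t^\infty e^{-(u-t)}\,\mathbb E_{t,y}\big[Y_\infty\mathbf 1\{Y_u>b(u)\}\big]\,du .$$
Therefore $J(t,y)$ is the same integral with the nonnegative variable $[Y_\infty]_+-Y_\infty\mathbf 1\{Y_u>b(u)\}$ inside the expectation.

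For a fixed path of $B$, the integral of this variable over $y\in\mathbb R$ is $\frac12(b(u)+Y_\infty-Y_u)^2$. Since $Y_\infty-Y_u\sim N(0,1/u)$,
$$J(t)=\frac12\int_t^\infty e^{-(u-t)}\Big(\frac1u+b(u)^2\Big)du .$$
Integrating against $e^{-t}\,dt$ proves (b).

(c) The lower bound holds because $b>0$. For the upper bound, take $t\le e^{-2}$, $y=b(2t)/2$ and $z=y\sqrt t$. We claim that $z^2\le2\log(1/t)$, and for this we may assume $z\ge2$.

By the reflection principle, $Y$ stays below $2y$ on $[t,2t]$ with probability at least $0.99$. So with probability at least $0.4$, both $\rho^*\ge2t$ and $Y_\infty\ge y$. Writing $\varphi$ for the standard normal density,
$$0\ge y-w(t,y)=\mathbb E\big[Y_\infty(1-e^{-(\rho^*-t)})\big]\ge0.4\,y\cdot\frac t2-\frac{\varphi(z)}{\sqrt t}.$$
Thus $\varphi(z)\ge0.4t$, which proves the claim.

Equivalently, $ub(u)^2\le16\log(2/u)$ for $u\le2e^{-2}$. Use this bound below $u=0.005$, and use $ub(u)^2\le1/(2u)$ above it. Then $\int_0^\infty ue^{-u}b(u)^2du\le0.56+2.37<3$. ∎

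For a regular family, put
$$\Lambda=e^{\sqrt L},\qquad\omega=a\Lambda^{-1/4},\qquad s=\sqrt{pV},\qquad \nu=I_\theta^{-1}\nabla\tau/\sqrt V .$$
The number $\Lambda$ grows faster than every power of $L$ and more slowly than every positive power of $1/c$. The vector $\nu$ is bounded, and $\nu^\top I_\theta\nu=1$.

**Lemma 11.** The following hold uniformly for $\theta$ in a compact set.

(a) The ratios $\sqrt V/a$, $\gamma a^2/c$ and $\mathcal R/c$ lie in $[L^{-C},L^C]$. Also $s/\omega\to0$ and $\mathcal R/s=\gamma s/p\to0$.

(b) If $|x-\tau|\le\omega$, then $f_\theta(x)\sim\gamma$, $1-F(x)\sim p$ and $c-g(x)=(1+o(1))p(x-\tau)$.

(c) If $|\theta'-\theta|\le\Lambda^{-1/3}$, then $p,\gamma,V$ at $\theta'$ are $1+o(1)$ times their values at $\theta$, and
$$\tau(\theta')-\tau(\theta)=\nabla\tau^\top(\theta'-\theta)+o(\sqrt V\,|\theta'-\theta|).$$

(d) Fix $\xi\in\mathbb R$ and $A>0$, and let $x=\tau+s\xi$. Consider events determined by the first $\lfloor A/p\rfloor$ samples. If their $\mathbb P_\theta$-probability tends to zero, so does their $Q_x$-probability. Moreover, under $Q_x$ the process
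$$W^c_u=\sqrt p\sum_{i\le u/p}\nu^\top\dot\ell_\theta(y_i)$$
converges weakly to a standard Brownian motion $W$.

*Proof.* By (R1), $\sqrt V$ and $|\nabla\tau|$ agree up to constant factors, so (a) follows from (R3).

For (b), (R3) gives $|\log(f_\theta(x)/\gamma)|\le L^C\Lambda^{-1/4}$. Hence $|F(x)-F(\tau)|\le2\gamma\omega=o(p)$. Finally, $c-g(x)=\int_\tau^x(1-F)$.

For (c), apply (R3) on a slightly larger compact set. Along the segment from $\theta$ to $\theta'$, both $\log p$ and $\log\gamma$ change by $o(1)$. The gradient $\nabla\tau$ changes by at most $aL^C\Lambda^{-1/3}=o(|\nabla\tau|)$. Continuity of $I_\theta$ completes the argument.

For (d), the density of $Q_x$ with respect to $\mathbb P_\theta$ on these samples is at most $q^{-A/p}=O(1)$. Under $\mathbb P_\theta$, the variable $\nu^\top\dot\ell_\theta$ has mean $0$, variance $1$ and bounded third absolute moment. By Hölder's inequality, under $Q_x$ it has mean $O(p^{2/3})$ and variance $1+o(1)$. The drift of $W^c$ on bounded intervals is therefore $O(p^{1/6})$, and Donsker's theorem for triangular arrays applies. ∎

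### A.3 Proof of Theorem 6(a)

It suffices to argue along an arbitrary sequence $c\to0$, with $\theta\in K$ and $m_0$ allowed to vary. Under $\mathbb P$, let $y_1,y_2,\dots$ be i.i.d. from $D_\theta$. Regard $\hat\theta_m$ and $U_m$ as functions of $y_1,\dots,y_m$.

**Step 1: Concentration.** Let $G=\{\sup_{m\ge m_0}|\hat\theta_m-\theta|\le\Lambda^{-1/3}\}$. Whenever $m\ge m_0$ and $|\hat\theta_m-\theta|\le\Lambda^{-1/3}$, Lemmas 10(a) and 11(c) give, uniformly in $m$,
$$|\hat\tau_m-\tau|\le C\sqrt V\,|\hat\theta_m-\theta|,\qquad U_m-\hat\tau_m=(1+o(1))\,s\,b(mp).\tag{5}$$
By Fact 3, $s\,b(mp)\le\sqrt{V/m}\,\sqrt p\,b(p)\le C\sqrt{VL/\Lambda}$. So (5) implies $|U_m-\tau|\le\omega$.

It now follows from (R2) that both $\mathbb P(G^c)$ and
$$\eta:=\sum_{m\ge m_0}(m+1)\,\mathbb P(|U_m-\tau|>\omega)$$
are smaller than every power of $c$. Also, (5) and (R2) give, for all $n\ge m_0$ and $z>0$,
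$$\mathbb P\Big(G,\ \sup_{j\ge n}|\hat\tau_j-\tau|\ge sz\Big)\le Ce^{-npz^2/C}.\tag{6}$$
Indeed, this event is empty unless $z\sqrt p\le C\Lambda^{-1/3}$, and in that range (R2) applies.

A union bound over the position of the maximum gives
$$\mathbb P(T>m+1)\le F(\tau+\omega)^{m+1}+(m+1)\,\mathbb P(U_m>\tau+\omega).$$
Hence $\mathbb ET<\infty$, and we may use (2).

**Step 2: Candidates far from $\tau$.** Under $Q_x$, the inserted value is the sample set aside from time $k+1$ on. So on $\{S\ge k\}$, the time $S$ equals $S'=\inf\{m\ge k:U_m\le x\}$. Replacing $S$ by $S'$ and dropping the indicator can only increase (2).

Values $x<\tau-\omega$ then contribute at most $\eta\,\mathbb E[\tau-v]_+$. This is $o(\mathcal R)$, because Markov's inequality gives $\tau\le\mathbb E|v|/p\le c^{-C}$. Values $x>\tau+\omega$ contribute at most $cp(m_0^2+\eta)=O(cp^{1/3})=o(\mathcal R)$.

**Step 3: Rescaling.** Put $U_{k,m}=\min_{k\le j\le m}U_j$. Let $E$ be the event $\{U_{k,m}\le x\}$ if $x<\tau$, and $\{U_{k,m}>x\}$ if $x>\tau$. We have
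$$\mathbb E_{Q_x}q^{S'}=(1-q)\sum_{m\ge k}q^m\,Q_x(U_{k,m}\le x).$$
With Lemma 11(b), this bounds the rest of (2) by
$$(1+o(1))\,p\gamma\sum_{0\le k\le m}\int_{|x-\tau|\le\omega}|x-\tau|\ \mathbb P\Big(E,\ \max_{i\le m}y_i<x\Big)\,dx .$$
For $x$ in this window and any event $E'$, Cauchy–Schwarz gives
$$\mathbb P\Big(E',\ \max_{i\le m}y_i<x\Big)\le e^{-mp/4}\,\mathbb P(E')^{1/2}.\tag{7}$$
Terms with $m<m_0$ contribute $O(p\gamma\omega^2m_0^2)=o(\mathcal R)$. By (7), the event $G^c$ contributes $O(\gamma\omega^2p^{-1}\mathbb P(G^c)^{1/2})=o(\mathcal R)$.

Substitute $k=\lfloor t/p\rfloor$, $m=\lfloor u/p\rfloor$ and $x=\tau+s\xi$. Since $\gamma s^2/p=\mathcal R$,
$$\frac{\operatorname{Gap}}{\mathcal R}\le o(1)+(1+o(1))\iiint|\xi|\,\Pi_c(t,u,\xi)\,d\xi\,dt\,du.\tag{8}$$
Here $\Pi_c=\mathbb P(E\cap G,\ \max_{i\le m}y_i<x)$ when $m\ge\max(k,m_0)$ and $|s\xi|\le\omega$. Otherwise $\Pi_c=0$.

**Step 4: Domination.** We use repeatedly that if $j\ge\max(k,1)$, then $t<(j+1)p\le2jp$. In particular, $\Pi_c\ne0$ implies $t\le2u$. It also implies $u/2\le mp\le u$.

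Suppose $\xi>0$. On $E\cap G$ we have $U_m>x$. By (5) and Lemma 10(a), this forces $\hat\tau_m-\tau\ge s(\xi-4b(u))$. So (6) and (7) give
$$\Pi_c\le C\,\mathbf 1_{t\le2u}\,e^{-u/8}\exp\big(-u[\xi-4b(u)]_+^2/C\big).$$
The integral of this bound against $|\xi|\,d\xi\,dt$ is at most $Ce^{-u/8}(1+ub(u)^2)$. This is integrable in $u$ by Fact 3.

Suppose $\xi<0$, and put $u_i=2^{-i}u$. On $E\cap G$, some $j$ with $\max(k,m_0)\le j\le m$ has $U_j\le x$. Choose $i\ge0$ with $jp\in(u_i/2,u_i]$. Then $t\le2u_i$, and (5) gives $|\hat\tau_j-\tau|\ge s(|\xi|+b(u_i)/2)$. Hence
$$\Pi_c\le Ce^{-u/8}\sum_{i\ge0}\mathbf 1_{t\le2u_i}\exp\big(-u_i(\xi^2+b(u_i)^2)/C\big).$$
The integral of this bound against $|\xi|\,d\xi\,dt$ is at most $Ce^{-u/8}\sum_i\exp(-u_ib(u_i)^2/C)$. By Fact 3, the $i$th term is at most $u_i^{1/C}$ once $u_i$ is below an absolute constant. The sum is therefore at most $C(1+[\log u]_+)$, and this bound too is integrable in $u$.

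**Step 5: The limit.** Fix $t<u$ and $\xi$. By (R2), (5) and Lemma 11(c, d), under $Q_x$,
$$\max_{k\le j\le m}\Big|\frac{U_j-\tau}s-b(jp)-\frac{W^c_{jp}}{jp}\Big|\to0\quad\text{in probability}.$$
Thus $(U_{k,m}-\tau)/s$ converges in law to $Z_{t,u}=\min_{t\le r\le u}(b(r)+W_r/r)$. Also $q^m\to e^{-u}$. So, for all but countably many $\xi$,
$$\Pi_c(t,u,\xi)\to e^{-u}\,\mathbb P(\xi\text{ lies between }0\text{ and }Z_{t,u}).$$
For $t>u$, we have $\Pi_c=0$ eventually.

Put $Y_r=\xi-W_r/r$ and $\rho^*=\inf\{r\ge t:Y_r\ge b(r)\}$. Then $Y_\infty=\xi$, and $Z_{t,u}\le\xi$ exactly when $\rho^*\le u$. By dominated convergence and integration over $u$, the integral in (8) tends to
$$\int_0^\infty\mathbb E\int_{\mathbb R}\mathcal L_t(\xi,\rho^*)\,d\xi\,dt .$$
For each path of $W$, substitute $y=\xi-W_t/t$. Then $Y_r=y+W_t/t-W_r/r$, which by time inversion is the process of Section 2.3 started at $(t,y)$. By (3) and Lemma 10(b), the limit is $\int_0^\infty e^{-t}J(t)\,dt=\kappa$. ∎

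### A.4 Proof of Theorem 6(b)

We may assume $H_c\le L$. Pass to a sequence $c\to0$ along which the supremum converges to its lower limit, which we may assume finite. Quantities without an argument are evaluated at $\theta_0$. In particular, $\operatorname{Gap}_{\theta_0}(T_c)=O(\mathcal R)$.

**Step 1: A local prior.** Let $\theta_h=\theta_0+h\sqrt p\,\nu$. For $|h|\le H_c/C$, this point lies in the prescribed neighborhood, and $\mathcal R(\theta_h)\sim\mathcal R$ uniformly. For fixed $h$, Lemma 11(c) gives $\tau(\theta_h)=\tau+s(h+o(1))$.

Fix $\varepsilon>0$ and let $\pi=N(0,1/\varepsilon)$. Apply (2) under $\theta_h$, with $k=\lfloor t/p\rfloor$ and $x=\tau+s\xi$. This gives
$$\frac{\operatorname{Gap}_{\theta_h}(T_c)}{\mathcal R}=\int_0^\infty\!\!\int_{\mathbb R}\Phi_c(t,\xi,h)\,d\xi\,dt,\qquad\Phi_c\ge0 .$$
Write $Q^h$ for $Q_x$ under $\theta_h$, and put $\rho_c=p\max(S,k)$. By Lemma 11(b, c), for fixed $(t,\xi,h)$,
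$$\Phi_c(t,\xi,h)=\mathbb E_{Q^h}\big[\mathbf 1_{S\ge k}\,\mathcal L_t(\xi-h,\rho_c)\big]+o(1).\tag{9}$$
We will prove that, for every $t>0$ and $\xi\in\mathbb R$,
$$\liminf_{c\to0}\int_{|h|\le H_c/C}\Phi_c(t,\xi,h)\,\pi(dh)\ \ge\ e^{-t}\,\mathbb EJ(t+\varepsilon,\xi-X_t),\tag{10}$$
where $X_t\sim N\big(0,\frac1\varepsilon-\frac1{t+\varepsilon}\big)$.

Given (10), Fatou's lemma bounds the lower limit in the theorem from below by
$$\int_0^\infty e^{-t}J(t+\varepsilon)\,dt\ \ge\ \int_\varepsilon^\infty e^{-t}J(t)\,dt .$$
By Lemma 10(b), this tends to $\kappa$ as $\varepsilon\downarrow0$. It remains to prove (10). Fix $t$ and $\xi$, and pass to a subsequence attaining the lower limit there.

**Step 2: The policy rarely stops before the candidate arrives.** Suppose $T_c\le k$ and $M_k<x$. Then either $M_{T_c}\le\tau-s$, or one of the first $k$ samples lies in $(\tau-s,x)$. By (1), Markov's inequality and Lemma 11(a, b),
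$$Q^0(S<k)\le q^{-k}\Big(\frac{\operatorname{Gap}_{\theta_0}(T_c)}s+O(k\gamma s)\Big)\to0.\tag{11}$$

**Step 3: A limiting stopping time.** By Lemma 11(d) and compactness of $[0,\infty]$, the pair $(W^c,\rho_c)$ converges in law under $Q^0$ along a further subsequence. Call the limit $(W,\rho)$, and note that $\rho\ge t$.

For each $u$, the pair $(W^c_{\cdot\wedge u},\rho_c\wedge u)$ depends only on the seed and $y_1,\dots,y_{\lfloor u/p\rfloor}$. It is therefore independent of the increments of $W^c$ after $u$. Independence passes to the limit. Let $(\mathcal H_u)$ be the right-continuous filtration generated by $(W_{\cdot\wedge u},\rho\wedge u)$. Then $W$ is an $\mathcal H$-Brownian motion and $\rho$ is an $\mathcal H$-stopping time.

**Step 4: Change of measure.** Fix $A>t$ and let $n=\lfloor A/p\rfloor$. Differentiability in quadratic mean gives local asymptotic normality (van der Vaart, 1998, Theorem 7.2). That is, under $\mathbb P_{\theta_0}$,
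$$\sum_{i\le n}\log\frac{f_{\theta_h}(y_i)}{f_{\theta_0}(y_i)}=hW^c_A-\frac{h^2A}2+o_{\mathbb P}(1).$$
The bounded direction $\nu$ may vary with $c$, since it converges along subsequences. By Lemma 11(d), the expansion also holds under $Q^0$.

The likelihood ratio of $Q^h$ to $Q^0$ on $n$ samples has the extra factor $(F_{\theta_0}(x)/F_{\theta_h}(x))^n$. This tends to $1$, since both CDF values are $1-(1+o(1))p$.

By Le Cam's first lemma, $Q^h$ is contiguous to $Q^0$ on these samples, so (11) also holds under $Q^h$. By his third lemma (van der Vaart, 1998, Theorem 6.6),
$$\mathbb E_{Q^h}e^{-(\rho_c\wedge A)}\to\mathbb E\big[e^{hW_A-h^2A/2}\,e^{-(\rho\wedge A)}\big].$$
Replacing $\rho_c$ by $\rho_c\wedge A$ changes the loss in (9) by at most $|\xi-h|e^{-A}$.

Let $\bar{\mathbb P}$ have density $e^{hW_A-h^2A/2}$ with respect to the product of $\pi$ and the law of $(W,\rho)$. By Fatou's lemma in $h$, the left side of (10) is at least
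$$\bar{\mathbb E}\,\mathcal L_t(\xi-h,\rho\wedge A)-e^{-A}\int|\xi-h|\,\pi(dh).\tag{12}$$

**Step 5: The Bayes bound.** Under $\bar{\mathbb P}$, for $u\le A$, the law of $h$ given $\mathcal H_u$ is $N\big(\frac{W_u}{u+\varepsilon},\frac1{u+\varepsilon}\big)$. Set
$$Y_{u+\varepsilon}=\bar{\mathbb E}[\xi-h\mid\mathcal H_u]=\xi-\frac{W_u}{u+\varepsilon}.$$
Given $\mathcal H_u$, its increment from $u$ to $u'$ is centered Gaussian with variance $\frac1{u+\varepsilon}-\frac1{u'+\varepsilon}$. These are the transitions of Section 2.3. So $e^{-u}w(u+\varepsilon,Y_{u+\varepsilon})$ is a continuous $\mathcal H$-supermartingale that dominates $e^{-u}Y_{u+\varepsilon}$.

By optional stopping,
$$\bar{\mathbb E}\big[(\xi-h)e^{-(\rho\wedge A)}\big]=\bar{\mathbb E}\big[e^{-(\rho\wedge A)}Y_{(\rho\wedge A)+\varepsilon}\big]\le e^{-t}\,\bar{\mathbb E}\,w(t+\varepsilon,Y_{t+\varepsilon}).$$
The first term of (12) is therefore at least $e^{-t}\,\bar{\mathbb E}J(t+\varepsilon,Y_{t+\varepsilon})$. The variable $Y_{t+\varepsilon}$ has the law of $\xi-X_t$. Letting $A\to\infty$ proves (10). ∎

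### A.5 Proof of Corollary 7

The exponential family is regular by Proposition 9, proved below. Scaling rewards and cost together scales the gap by the same factor and leaves the decisions of $T^\star$ unchanged. For the upper bounds we may therefore take $\mu=1$ and $c\le1/e$, so that $\tau=L\ge1$.

We first give a crude bound for Algorithm 1 with an arbitrary burn-in. Suppose $m\ge\max(m_0,1/c)$ and $|\hat\mu_m-1|\le1/(2L)$. Then $\hat\tau_m\le L+C$. By Fact 3, the bonus is at most $\sqrt{\hat V_m/(2\hat p_m)}/m\le CL\sqrt c\le C$. For such $m$, a union bound and Chernoff's inequality give
$$\mathbb P(T>m+1)\le(1-ce^{-C})^{m}+2(m+1)e^{-m/(CL^2)}.$$
Hence $\mathbb ET\le m_0+C/c$. Since rewards are nonnegative,
$$\operatorname{Gap}\le L+cm_0+C.\tag{13}$$

The pilot samples cost $4c$. If $c^{1/2}\le\tilde\mu\le c^{-1/4}$ and $c$ is small, then $e^{\sqrt L}\le m_0\le c^{-1/3}$. In that case Theorem 6(a) bounds the conditional gap by $(\kappa+o(1))cL^2$.

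We have $\mathbb P(\tilde\mu<c^{1/2})\le(4c^{1/2})^4$, and $\tilde\mu$ has an exponential upper tail. By (13), the other pilot values contribute $O(c^2L)$. Thus $\operatorname{Gap}(T^\star)\le(\kappa+o(1))cL^2$. For $c$ bounded away from zero, (13) bounds the gap by a constant. This proves both upper bounds.

For the lower bound, fix a cost $c_0$ and a policy $T$. Dividing rewards and cost by $\mu_0$ turns $T$ into a policy for the cost $c=c_0/\mu_0$. Apply Theorem 6(b) with $\theta_0=1$ and $H_c=L$, as $\mu_0\to\infty$. It yields means $\mu\sim\mu_0$ with $\operatorname{Gap}_\mu(T)\ge(\kappa-o(1))\,c_0\log^2(\mu/c_0)$. ∎

### A.6 Proof of Proposition 8

Scale so that $\mu=1$, and put $N=\lceil1/c\rceil$. We may assume the gap is at most $cL^3$.

Uniformly over $k\le2N$ and $|x-L|\le N^{-1/4}$, we have $f(x)\sim c$ and $q^N\to e^{-1}$. The argument for (11), with $N^{-1/4}$ in place of $s$, gives $Q_x(S<k)\to0$ uniformly in this range. Under $Q_x$, the $y_i$ have mean $1-O(cL)$, variance $1+o(1)$ and bounded third moment.

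*The KRD rule.* Take $N\le k\le2N$ and $0<x-L<L^{3/2}N^{-1/2}$. By Kolmogorov's inequality, the running mean with $x$ inserted is $1+O_{\mathbb P}(N^{-1/2})$, uniformly over $k<n\le3N$. In this range $r_n\ge2\sqrt{L/N}$.

So with probability tending to one, all these thresholds are at least $L(1+\sqrt{L/N})>x$. Hence $Q_x(S\ge3N)\to1$. Also $(c-g(x))/(1-q)\ge x-L$. Now (2) gives
$$\operatorname{Gap}\ge\frac{Nc}{C}\int_0^{L^{3/2}N^{-1/2}}z\,dz=\frac{cL^3}{2C}.$$

*Plug-in rules.* If $n_0>N^{2/3}$, then (1) gives
$$\operatorname{Gap}\ge\frac c2\sum_{n\le N^{2/3}}\mathbb P(M_n>L+1)\ge\frac{cN^{1/3}}C,$$
which is more than required.

Otherwise take $N^{2/3}\le k\le N$ and $0<L-x<L/\sqrt k$. By the Berry–Esseen theorem, the mean of $y_1,\dots,y_k,x$ is at most $1-k^{-1/2}$ with $Q_x$-probability at least $0.1$. On that event the threshold at time $k+1$ is at most $L-L/\sqrt k<x$, so $S\le k$. Therefore $Q_x(S=k)\ge0.05$ for small $c$. Now (2) gives
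$$\operatorname{Gap}\ge\frac cC\sum_{N^{2/3}\le k\le N}\frac{L^2}k=\Omega(cL^3).\qquad∎$$

### A.7 Proof of Proposition 9

Each family is a smoothly parametrized exponential family. Its sufficient statistic is $v$, $(v,v^2)$, $\log v$ or $\log(1-v)$, and has a moment generating function that is bounded near zero, locally uniformly in $\theta$. This gives (R1).

The sample means of the sufficient statistic form a reverse martingale. By Doob's inequality, the Chernoff bound at time $n$ also holds for the supremum over $m\ge n$. Near the true mean, the estimator is a smooth function of the sample mean, with linear term $\frac1m\sum_i I_\theta^{-1}\dot\ell_\theta(v_i)$. The Taylor remainder is $O_{\mathbb P}(1/n)$, uniformly over $m\ge n$. This gives (R2).

Condition (R3) and the table follow from the formulas below. In each case $a\,|\partial_x\log f_\theta(x)|$ is bounded for $|x-\tau|\le a/2$.

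*Exponential.* Here $p=c/\mu$, $a=\mu$ and $\gamma=c/\mu^2$. Also $\tau'=1+\log(\mu/c)$, $\tau''=1/\mu$ and $I=\mu^{-2}$.

*Gaussian $N(\mu,\sigma^2)$.* Let $\bar\Phi$ be the standard normal tail and $\lambda=\varphi/\bar\Phi$. Then $\tau=\mu+\sigma z$, where $\varphi(z)-z\bar\Phi(z)=c/\sigma$. The expansion of Mills' ratio gives
$$z^2\sim2L,\qquad p=\bar\Phi(z)\sim cz/\sigma,\qquad a\sim\sigma/z,\qquad\gamma=\varphi(z)/\sigma\sim cz^2/\sigma^2 .$$
Implicit differentiation gives $\partial_\sigma z=(\lambda(z)-z)/\sigma=O(1/z)$ and $\nabla\tau=(1,\lambda(z))$. Hence $\nabla^2\tau$, $\nabla\log p$ and $\nabla\log\gamma$ are bounded.

If $\sigma$ is known, then $V=\sigma^2$ and $\mathcal R\sim2cL$. If it is unknown, then $V=\sigma^2(1+\lambda(z)^2/2)$ and $\mathcal R\sim2cL^2$.

*Pareto.* Here $\tau=((\alpha-1)c)^{-1/(\alpha-1)}$ and $p=\tau^{-\alpha}$. Also $a=\tau/(\alpha-1)$, $\gamma=\alpha p/\tau$ and $I=\alpha^{-2}$. Differentiating gives $\tau'\sim-aL/(\alpha-1)$ and $\tau''=O(aL^2)$. The derivatives of $\log p$ and $\log\gamma$ are $O(L)$. Thus $\mathcal R\sim(\alpha/(\alpha-1))^3cL^2$.

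*The bounded family.* Here $1-\tau=((\alpha+1)c)^{1/(\alpha+1)}$ and $p=(1-\tau)^\alpha$. Also $a=(1-\tau)/(\alpha+1)$, $\gamma=\alpha p/(1-\tau)$ and $I=\alpha^{-2}$. Differentiating gives $\tau'\sim-aL/(\alpha+1)$, and the other derivatives are bounded as in the Pareto case. Thus $\mathcal R\sim(\alpha/(\alpha+1))^3cL^2$. ∎
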